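# Equitable Location of Undesirable Facilities: An Approximation Scheme for the Kolm-Pollak EDE on Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolm-Pollak Equally-Distributed Equivalent (EDE) evaluates amenities and burdens alike, but the linear model of Horton et al. (2024) optimizes it only when residents want facilities nearby. This paper treats the mirror problem: open exactly $k$ undesirable facilities at candidate sites so as to maximize the EDE of the distance to the nearest one. We give a deterministic efficient polynomial-time approximation scheme on networks that exclude a fixed minor, which covers planar networks and Euclidean distances in the plane. The guarantee holds for every scaled aversion parameter $\kappa\ge0$. For aversion levels $0<\epsilon\le2$, it also holds when the scaling factor is computed from the solution itself. Both results follow from a general theorem on these networks: any fixed number of criteria, each a sum of nonnegative nondecreasing or of nonnegative nonincreasing functions of distance, can be matched simultaneously up to small relative errors in distance and in value. As special cases we obtain what are, to our knowledge, the first approximation schemes for the obnoxious p-median and r-interdiction median problems on planar networks. The main tool is a proxy model of constant treewidth that certifies distances at all scales. The results are theoretical, and the constants in the running time are very large.

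## 1. Introduction

Landfills, incinerators, and freight terminals must be placed somewhere, and the choice determines who lives beside them. These decisions are a central concern of environmental justice. The traditional objectives serve them poorly. Maximizing the average distance can sacrifice one neighborhood for the benefit of residents who are already far away, while maximizing the minimum distance takes account of only one resident.

The Kolm-Pollak Equally-Distributed Equivalent (EDE) interpolates between these objectives. A principal argument for it is the mirror property, which allows goods and burdens to be evaluated consistently (Sheriff and Maguire, 2020; Logan et al., 2021). Horton et al. (2024) showed that, for desirable facilities and a fixed scaling factor, optimizing this measure is a p-median problem with transformed distances. They also suggested that the framework could be useful wherever resources or burdens are distributed. However, their reduction relies on residents preferring their nearest facility, and it does not carry over to hazards. Can the EDE be optimized, with a guarantee, when distance is the good?

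We show that it can, to any fixed accuracy, on networks that exclude a fixed minor. For every $\eta>0$, a deterministic algorithm opens exactly $k$ facilities and attains at least $1-\eta$ times the optimal EDE. Its running time is a function of $\eta$ times a polynomial whose degree does not depend on $\eta$, and the bound is uniform in the scaled aversion parameter $\kappa\ge0$ (Theorem 4). For aversion levels $0<\epsilon\le2$, which include those in common use, the same guarantee holds without fixing the scaling factor in advance (Theorem 8).

The Kolm-Pollak EDE is one application of a broader result. On the same networks, Theorem 2 handles arbitrary nonnegative monotone responses to distance, which may differ between residents, with small relative errors in both distance and value. It yields approximation schemes for several classical location problems, and simultaneous guarantees for any fixed number of demographic groups.

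## 2. Background and Literature Review

### 2.1 Undesirable Facility Location Models

We follow the notation of Horton et al. (2024) where possible. An instance consists of:

- a connected undirected network $G=(V,E)$ with positive edge lengths and shortest-path distance $d$;
- residential areas $R\subseteq V$, with positive integer populations $p_r$ totaling $T$;
- candidate sites $S\subseteq V$, and a number $1\le k\le|S|$ of facilities.

A *plan* is a set $X\subseteq S$ with $|X|=k$. Its distance vector $\mathbf z(X)$ has entries $z_r(X):=d(r,X)=\min_{s\in X}d(r,s)$. Population averages are written
$$\langle\phi(\mathbf z)\rangle:=\frac1T\sum_{r\in R}p_r\phi(z_r).$$

The *obnoxious p-median problem* maximizes $\langle\mathbf z(X)\rangle$ (Belotti et al., 2007). The *r-interdiction median problem* asks which existing facilities, of a given number, would be most damaging to lose (Church et al., 2004). It is the same optimization problem, with $X$ the set of surviving facilities.

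Efficient algorithms are known for locating a single obnoxious facility (Church and Garfinkel, 1978; Cabello and Rote, 2010). Work on the two problems above has concentrated on integer programming and heuristics; see Church and Drezner (2022) for a review of obnoxious location. We know of no published approximation scheme for either problem on planar networks.

### 2.2 Measuring Inequality

When larger distances are preferred, the Kolm-Pollak EDE (Kolm, 1976; Sheriff and Maguire, 2020) is
$$\mathcal K_\kappa(\mathbf z):=-\frac1\kappa\ln\langle e^{-\kappa\mathbf z}\rangle\quad(\kappa>0),\qquad \mathcal K_0(\mathbf z):=\langle\mathbf z\rangle .$$
By the power mean inequality it is nonincreasing in $\kappa$. It can also be defined through a utility function:
$$u_\kappa\big(\mathcal K_\kappa(\mathbf z)\big)=\langle u_\kappa(\mathbf z)\rangle,\qquad u_\kappa(z):=\int_0^z e^{-\kappa t}\,dt. \tag{1}$$

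In applications, $\kappa$ is obtained from a unit-free aversion level $\epsilon$ through the scaling factor $\alpha(\mathbf z):=\langle\mathbf z\rangle/\langle\mathbf z^2\rangle$. We write
$$\mathcal K^\epsilon(\mathbf z):=\mathcal K_{\epsilon\alpha(\mathbf z)}(\mathbf z),\qquad\mathcal K^\epsilon(\mathbf 0):=0 .$$

The model (KPL) of Horton et al. minimizes $\sum_{r,s}p_ry_{r,s}e^{-\kappa d(r,s)}$ over assignments $y$ of areas to open sites. It is intended for $\kappa<0$. With $\kappa>0$ it would assign each area to its *farthest* open site.

**Example 1.** Place two equally populated areas at positions 0 and 10 on a road, with sites at 0, 4, 6, and 10, and let $k=2$. For $\kappa>0$, (KPL) opens sites 0 and 10 and assigns each area to the opposite end. The true EDE of this plan is 0, while opening sites 4 and 6 gives an EDE of 4.

### 2.3 Approximation Schemes on Structured Networks

A network is *$K_h$-minor-free* if the complete graph $K_h$ cannot be obtained from it by deletions and edge contractions. Planar networks are $K_5$-minor-free. Euclidean distances in the plane are included: draw the segment between every two input points and make each crossing a vertex. **Throughout, $h\ge5$ is fixed and $G$ is $K_h$-minor-free.**

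Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive values of $d(r,s)$; if there are none, the problem is trivial. We measure an instance by $n:=|V|+\log_2T+\log_2(d_{\max}/d_{\min})$. Arithmetic operations, and evaluations of elementary functions and of the given objective functions, count as single steps. An algorithm with accuracy parameter $\eta\in(0,1)$ is *efficient* if it is deterministic and takes $F(\eta)\,n^{O(1)}$ steps, with an exponent independent of $\eta$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the smallest achievable maximum bag size, minus one. Many approximation schemes reduce a problem to constant treewidth by shifting a family of cuts (Baker, 1994; Grohe, 2003).

For distance problems this is well understood at a single scale (Fox-Epstein et al., 2019; Dvořák and Lahiri, 2021; Chang et al., 2024). Our objectives involve all scales together. Embeddings with expected distortion near one are available with polylogarithmic treewidth (Cohen-Addad et al., 2023), but constant treewidth is impossible for such embeddings, even for planar networks (Chakrabarti et al., 2008). They also lengthen distances, which can make a poor plan for undesirable facilities look good.

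We therefore construct a proxy model in place of an embedding. Several of its ingredients come from earlier work:

- dynamic programming over a shifted hierarchy (Arora, 1998);
- duplicating vertices instead of deleting them (Baker, 1994; Dvořák, 2018; Filtser and Le, 2021);
- grouping vertices by the least vertex nearby (Grohe et al., 2017);
- using weak reachability to control distances (Dvořák and Lahiri, 2021; Bourneuf and Pilipczuk, 2025).

The new step is the coupling of consecutive scales in Section 5.3, which keeps the treewidth constant without discarding any resident or any scale.

## 3. A Framework for Equitable Location of Undesirable Facilities

All proofs are given in Appendix A.

### 3.1 Base Model Formulation

**Definition 1.** A *criterion* is a function $\Phi(\mathbf z)=\sum_{r\in R}\phi_r(z_r)$, with $\phi_r:[0,\infty)\to[0,\infty)$, of one of two kinds. It is a *benefit* if every $\phi_r$ is nondecreasing, and a *burden* if every $\phi_r$ is nonincreasing.

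No continuity or convexity is required.

**Theorem 2.** *Fix a number $q$ of criteria. On $K_h$-minor-free networks there is an efficient algorithm that takes criteria $\Phi_1,\dots,\Phi_q$ and targets $b_1,\dots,b_q>0$, and has the following guarantee. Suppose some plan $X^*$ satisfies $\Phi_i(\mathbf z(X^*))\ge b_i$ for every benefit and $\Phi_i(\mathbf z(X^*))\le b_i$ for every burden. Then the algorithm returns a plan $X$ for which $\mathbf z':=(1+\eta)\mathbf z(X)$ satisfies*
$$\Phi_i(\mathbf z')\ge(1-\eta)b_i\ \text{ for every benefit},\qquad \Phi_i(\mathbf z')\le(1+\eta)b_i\ \text{ for every burden}.$$
*When $q=1$, no target is needed, and the guarantee holds with $b_1$ equal to the optimal value.*

The Kolm-Pollak EDE can be expressed through the benefit $\langle u_\kappa(\mathbf z)\rangle$ or through the burden $\langle e^{-\kappa\mathbf z}\rangle$. A relative error in the benefit is harmless when aversion is weak, and a relative error in the burden is harmless when aversion is strong.

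**Proposition 3.** *Let $\kappa\ge0$, $K>0$, $\eta>0$, and $\mathbf z\ge\mathbf 0$.*

1. *If $\kappa K\ge1$ and $\langle e^{-\kappa\mathbf z}\rangle\le(1+\eta)e^{-\kappa K}$, then $\mathcal K_\kappa(\mathbf z)\ge(1-\eta)K$.*
2. *If $\kappa K\le3$ and $\langle u_\kappa(\mathbf z)\rangle\ge(1-\eta)u_\kappa(K)$, then $\mathcal K_\kappa(\mathbf z)\ge(1-7\eta)K$.*
3. *$\mathcal K_\kappa(\mathbf z)\ge\mathcal K_\kappa((1+\eta)\mathbf z)/(1+\eta)$.*

Both errors in Theorem 2 are thus absorbed into the value of the EDE.

**Theorem 4.** *On $K_h$-minor-free networks there is an efficient algorithm that, given any $\kappa\ge0$, returns a plan $X$ with*
$$\mathcal K_\kappa(\mathbf z(X))\ \ge\ (1-\eta)\max_{X^*}\mathcal K_\kappa(\mathbf z(X^*)).$$
*The bound on its running time does not depend on $\kappa$.*

### 3.2 Model Extensions

The EDE of Atkinson (1970) with aversion $a\ne1$ is $\langle\mathbf z^{1-a}\rangle^{1/(1-a)}$. For $a>1$ it is taken to be zero if some $z_r=0$.

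**Corollary 5.** *On $K_h$-minor-free networks there are efficient algorithms for the following tasks.*

1. *Finding a $(1-\eta)$-approximate solution to the obnoxious p-median problem or the r-interdiction median problem.*
2. *Maximizing the Atkinson EDE within a factor $1-\eta$, for each fixed $a\ge0$ with $a\neq1$.*
3. *Given $\kappa\ge0$, a fixed number of population subgroups, and jointly attainable targets $K_i>0$ for their values of $\mathcal K_\kappa$, finding a plan that gives every subgroup $i$ at least $(1-\eta)K_i$.*
4. *Given a radius $t$, finding a plan whose population within distance $t/(1+\eta)$ is at most $1+\eta$ times the least population within distance $t$ of any plan.*

**Remark 6.** Two comparisons put these results in context.

- Theorem 4 has no counterpart for desirable facilities unless P = NP. For $\kappa<0$, the EDE lies between $\max_rz_r-(\ln T)/|\kappa|$ and $\max_rz_r$. Take unit lengths and populations, $R=S=V$, and $|\kappa|$ a large multiple of $\ln T$. Any constant approximation factor below 2 would then decide the planar dominating set problem, which is NP-complete (Garey and Johnson, 1979).
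- Theorem 2 needs some restriction on the network. Take the vertices of any graph as sites, and the midpoints of its edges, each of length 2, as residential areas. The benefit $\sum_r\mathbf 1[z_r\ge2]$ counts the edges with both ends closed. Theorem 2 for all networks would therefore give an approximation scheme for the densest subgraph of prescribed size. None exists unless NP has randomized subexponential-time algorithms (Khot, 2006).

## 4. Scaling the Inequality Aversion Parameter

The factor $\alpha$ depends on the plan. Horton et al. (2024) estimate it, solve their model, and recalibrate if needed. For undesirable facilities we can optimize $\mathcal K^\epsilon$ directly when $0<\epsilon\le2$. This includes the magnitudes from 0.5 to 2 that they describe as typical.

The idea is to pair $u_\kappa$ with a second utility function,
$$g_\kappa(z):=u_\kappa(z)+\frac{\kappa z^2-\epsilon z}{2}=\int_0^z\Big(e^{-\kappa t}+\kappa t-\frac\epsilon2\Big)dt. \tag{2}$$
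On $[0,\infty)$, the function $e^{-x}+x$ is nondecreasing and at least 1. Hence for $\epsilon\le2$, $g_\kappa(z)$ is nonnegative and nondecreasing in both $z$ and $\kappa$. In particular, $\langle g_\kappa(\mathbf z)\rangle$ is a benefit.

**Proposition 7.** *Let $0<\epsilon\le2$. For all $\mathbf z\ge\mathbf 0$ and $\kappa>0$,*
$$u_\kappa\big(\mathcal K^\epsilon(\mathbf z)\big)\ \ge\ \min\big\{\langle u_\kappa(\mathbf z)\rangle,\ \langle g_\kappa(\mathbf z)\rangle\big\}.$$
*If $\mathbf z\ne\mathbf 0$ and $\kappa=\epsilon\alpha(\mathbf z)$, all three quantities are equal.*

A plan that scores well on both benefits therefore has a large EDE, whatever its own scaling factor turns out to be.

**Theorem 8.** *On $K_h$-minor-free networks there is an efficient algorithm that, given $0<\epsilon\le2$, returns a plan $X$ with*
$$\mathcal K^\epsilon(\mathbf z(X))\ \ge\ (1-\eta)\max_{X^*}\mathcal K^\epsilon(\mathbf z(X^*)).$$

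## 5. A Proxy Model of Constant Treewidth

### 5.1 Mathematical Formulation

Every criterion is determined by the answers to questions of the form "is there an open site within distance $t$ of $r$?" A *query* is a pair $(r,t)$ with $r\in R$ and $t=d(r,s)$ for some $s\in S$.

**Definition 9.** A *proxy model of width $w$* consists of:

- variables with at most $w$ values each, including a binary variable $x_s$ for every site;
- constraints on these variables;
- for each query $(r,t)$, a list of $N_{r,t}\ge1$ Boolean functions of the variables, called *alarms*;
- a tree of bags of at most $w$ variables, in which the bags containing any variable form a subtree, such that each constraint and each alarm involves only variables from a single bag.

An assignment *opens* the set $X=\{s:x_s=1\}$.

**Theorem 10.** *Let $1/\theta\ge5$ be an integer. On $K_h$-minor-free networks, an efficient algorithm constructs a list of proxy models whose number and width depend only on $h$ and $\theta$, with the following properties.*

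1. *In every model, if a feasible assignment opens $X$ and $d(r,X)\le t$, then some alarm of $(r,t)$ is on.*
2. *In every model, each nonempty $X\subseteq S$ is opened by a feasible assignment in which all alarms of $(r,t)$ are off whenever $d(r,X)>(1+6\theta)t$.*
3. *For every query, the average of $N_{r,t}$ over the list is at most $1+4\theta$.*

Thus an exposure is never missed, and is rarely counted more than once.

### 5.2 Building Blocks

We use four known results on $K_h$-minor-free graphs. All four constructions take polynomial time, and the integers $\beta,\gamma,\mu$ depend only on $h$. Result numbers refer to the arXiv versions.

**(T1) Shortcut partitions** (Chang et al., 2024, Definition 1.1 and Theorem 1.2). For every $\delta>0$, the vertices of a connected edge-weighted graph can be partitioned into connected *cells* of diameter at most $\delta$ with the following property. In the graph obtained by contracting the cells, the cells of any vertices $y,y'$ are joined by a path of at most $\beta\lceil d(y,y')/\delta\rceil$ edges, all of whose cells meet a shortest $y$–$y'$ path.

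**(T2) Weak reachability** (van den Heuvel et al., 2017). Given a linear order on the vertices, let $W_\rho(x)$ be the set of vertices $v$ for which some walk from $x$ to $v$ has at most $\rho$ edges and has $v$ as its least vertex. There is one order such that, for all $x$ and $\rho$,
$$|W_\rho(x)|\le c(\rho):=\binom{\rho+h-2}{h-2}(h-3)(2\rho+1).$$
The order built in their proof does not depend on $\rho$.

**(T3) Iterated chopping** (Klein et al., 1993). A *chop* of width $\tau$ and offset $o$ runs breadth-first search in each component, and deletes the edges between layers $j$ and $j+1$ whenever $j\equiv o\pmod\tau$. After $h$ chops with any offsets, two vertices in the same component are at most $\gamma\tau$ edges apart in the original graph.

**(T4) Layered torsos** (Grohe, 2003, Theorem 4.2 and Lemmas 4.4 and 5.1). The *torso* of a bag is the subgraph it induces, with its intersection with each adjacent bag completed to a clique. There is a rooted tree decomposition in which adjacent bags share at most $\mu$ vertices and every torso has the following structure. After at most $\mu$ *apex* vertices are deleted, the remaining vertices fall into numbered layers. Each edge joins equal or consecutive layers, and any $j$ consecutive layers induce a graph of treewidth at most $\mu j$.

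We also use the fact that an optimal tree decomposition of a graph of bounded treewidth can be found in linear time (Bodlaender, 1996).

The first building block describes the network at one scale. Given $\delta>0$ and an integer $J$, subdivide each edge of length at most $J\delta$ into $J$ equal parts, and extend $d$ to the new vertices. Delete the longer edges, apply (T1) to each component, and contract the cells. We call the result the *cell graph* for $(\delta,J)$. Each cell $v$ is given one of its vertices as a center, and $d(\cdot,v)$ denotes distance to that center.

**Proposition 11.** *The cell graph is $K_h$-minor-free. For vertices $y,y'$ of the subdivided network:*

1. *If their cells are joined by a walk of $j$ edges, then $d(y,y')\le(2j+1)\delta$.*
2. *If $d(y,y')\le j\delta$ for an integer $j\le J$, then their cells are joined by a path of at most $\beta j$ edges, every cell $v$ of which satisfies $d(y,v)+d(v,y')\le d(y,y')+2\delta$.*

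In the next two statements, $H$ is a cell graph ordered as in (T2). A *seed* is a uniformly random element of a finite set that depends only on $h$ and the stated parameters. Given the seed, each construction is efficient.

**Proposition 12 (anchors).** *For every integer $\sigma\ge1$ and every $\theta>0$ there is an integer $\rho_0$, depending only on $h,\sigma,\theta$, with the following property. From a seed, one can give each cell $x$ an anchor $a(x)\in W_{\rho_0}(x)$ so that the cells within $\sigma$ edges of any fixed cell have at most $1+\theta$ distinct anchors in expectation.*

**Proposition 13 (copies).** *Let $\rho\ge1$ be an integer and let $\xi\in(0,1)$. From a seed, one can give each cell one or two copies, and let each cell $x$ select one copy of each $v\in W_\rho(x)$, so that:*

1. *each cell has two copies with probability at most $\xi$;*
2. *the copies have a tree decomposition, with bag size bounded in terms of $h,\rho,\xi$, in which the copies selected by any one cell share a bag.*

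### 5.3 Combining the Scales

We group the sites into a hierarchy of clusters with widely separated diameters. A typical radius $t$ is much smaller than the scale of one level and much larger than the scale of the level below. Its query can then be answered inside one cluster, whose children are treated as points.

The difficulty lies with radii comparable to the scale of a level. The clusters of that level cannot be treated as points, and arbitrarily many of them may be near $r$. Anchors resolve this. A short route from $r$ to a site either passes a cell that the anchor of the site's cluster weakly reaches, or shows that $r$ weakly reaches that anchor. The first case needs only a constant amount of information from the cluster. The second occurs for only a constant number of clusters, and we pass the query down to those.

**Constants.** Let $\sigma:=2\beta/\theta$, take $\rho_0$ from Proposition 12, and define in order
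$$D:=2\rho_0+2,\quad \rho_1:=\frac{2\beta D}\theta+\rho_0,\quad m:=\frac{c(\rho_1)}\theta,\quad B:=(2D)^m,\quad J:=\frac{2DB}\theta,\quad \rho_2:=\beta J+\rho_0 .$$

**Levels.** Choose a shift $i\in\{0,\dots,m-1\}$, and put $\delta_\ell:=(2D)^iB^\ell$ for $\ell\in\mathbb Z$. A radius $t>0$ has *level* $\ell$ if $\delta_\ell<\theta t\le\delta_{\ell+1}$. It is *transitional* if, in addition, $\theta t\le D\delta_\ell$. Let $\ell_0$ be two less than the level of $d_{\min}$, and let $\ell_1$ be one more than the level of $d_{\max}$.

For $\ell_0<\ell\le\ell_1$, let $H_\ell$ be the cell graph for $(\delta_\ell,J)$, and write $[y]_\ell$ for the cell containing $y$. Apply Proposition 12 to $H_\ell$, and apply Proposition 13 with $\rho=\rho_2$ and $\xi=\theta/c(\rho_2)$. The same two seeds are used at all levels. The list in Theorem 10 has one model for each choice of the shift and the two seeds.

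**Clusters.** The clusters of level $\ell_0$ are the single sites. Every cluster $C$ is given a representative site $y_C\in C$. The clusters of level $\ell$ are formed by merging those clusters $C$ of level $\ell-1$ for which $[y_C]_\ell$ has the same anchor. We call the merged clusters the *children* of the new cluster $Q$, and denote their common anchor by $a(Q)$.

For every cluster $Q$ of level $\ell>\ell_0$,
$$d(s,a(Q))\le D\delta_\ell\quad\text{for all }s\in Q,\qquad\operatorname{diam}Q\le2D\delta_\ell\le\delta_{\ell+1}. \tag{3}$$
Indeed, if $s$ lies in the child $C$, then $d(s,y_C)\le\delta_\ell$ by induction, and $d(y_C,a(Q))\le(2\rho_0+1)\delta_\ell$ by Proposition 11.

**Variables.** Each cluster $Q$ has a binary variable $x_Q$, which is $x_s$ at the bottom level. For $j>\ell_0$, each cluster $P$ of level $j+1$ also has its own *label*
$$f_P(\hat v)\in\{0,\delta_j,2\delta_j,\dots,J\delta_j\}$$
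for every copy $\hat v$ of every cell $v$ of $H_j$.

**Constraints.** We require $x_Q\le x_P$ whenever $Q$ is a child of $P$. Whenever $C$ is a child of $Q$ and $Q$ is a child of $P$, we also require
$$x_C=1\ \Longrightarrow\ f_P(\hat v)\le d(v,y_C)\qquad\text{for every copy }\hat v\text{ selected by }a(Q). \tag{4}$$

**Alarms.** The *test* of $(r,t)$ at a cluster $P$ of level $j+1$ asks whether
$$d(r,v)+f_P(\hat v)\le(1+4\theta)t \tag{5}$$
for some copy $\hat v$ of some $v\in W_{\rho_2}([r]_j)$. One alarm is on when (5) holds for at least one of the copies selected by $[r]_j$. Each of the remaining copies has an alarm of its own.

A query $(r,t)$ with $t$ of level $\ell$ receives the alarms of its tests at:

- **(A)** every cluster of level $\ell+1$ that contains a site within distance $t$ of $r$;
- **(B)** if $t$ is transitional, every cluster $Q$ of level $\ell$ with $a(Q)\in W_{\rho_1}([r]_\ell)$.

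For a query $(r,0)$, the area $r$ is itself a site, and the only alarm is $x_r$.

## 6. Discussion and Conclusions

On planar and other minor-free networks, the Kolm-Pollak EDE of distance from undesirable facilities can be optimized to any fixed accuracy in polynomial time. Three features of the result stand out.

1. *The requirement is met exactly.* Every plan opens $k$ facilities, and the guarantee concerns the EDE of the true distances.
2. *Calibration can be built in.* For $0<\epsilon\le2$, two monotone criteria account for the dependence of $\alpha$ on the plan.
3. *The proxy is independent of the measure.* The models of Theorem 10 do not depend on $k$, the populations, or the objective.

The function $F(\eta)$ is far too large for direct implementation, and we report no computational study. We have not determined whether exact optimization of $\mathcal K_\kappa$ is NP-hard on planar networks. Our results also leave open $\mathcal K^\epsilon$ with $\epsilon>2$ and the Atkinson EDE with $a=1$.

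## Appendix A. Theorem and Proposition Proofs

The proof of Theorem 2 uses Theorem 10. The proof of Theorem 10 uses only Propositions 11–13.

### Proof of Theorem 2

Apply Theorem 10 with $\theta:=1/\lceil24q/\eta\rceil$, and put $\lambda:=1+\eta\ge1+6\theta$.

*Proxy criteria.* Fix a criterion $\Phi$. For an area $r$, let $t_1<\dots<t_L$ be its distinct distances to sites, and set $\omega_i:=|\phi_r(\lambda t_{i+1})-\phi_r(\lambda t_i)|$ for $i<L$. We suppress the dependence on $r$. Telescoping gives, for any plan with distance vector $\mathbf z$,
$$\phi_r(\lambda z_r)=\begin{cases}\phi_r(\lambda t_L)+\sum_{i<L}\omega_i\mathbf 1[z_r\le t_i]&\text{for a burden},\\[2pt] \phi_r(\lambda t_1)+\sum_{i<L}\omega_i\mathbf 1[z_r>t_i]&\text{for a benefit}.\end{cases}$$

In each model, define $\tilde\Phi$ by summing these expressions over $r$ after the following replacements:

- $\mathbf 1[z_r\le t_i]$ becomes the number of alarms of $(r,t_i)$ that are on;
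- $\mathbf 1[z_r>t_i]$ becomes 1 if $N_{r,t_i}=1$ and that alarm is off, and 0 otherwise.

By Theorem 10(1), every feasible assignment that opens a plan $X$ satisfies
$$\Phi(\lambda\mathbf z(X))\le\tilde\Phi\ \text{ for a burden},\qquad\Phi(\lambda\mathbf z(X))\ge\tilde\Phi\ \text{ for a benefit}. \tag{6}$$

*Some model is accurate for $X^*$.* In each model take the assignment for $X^*$ from Theorem 10(2). Let $i_r$ be the least index with $\lambda t_{i_r}\ge z_r(X^*)$. All alarms of $(r,t_i)$ with $i<i_r$ are off. Put $\Psi:=\sum_r\phi_r(\lambda t_{i_r})$. Then $\Psi\le\Phi(\mathbf z(X^*))$ for a burden and $\Psi\ge\Phi(\mathbf z(X^*))$ for a benefit. In the two cases respectively,
$$\tilde\Phi\le\Psi+\sum_r\sum_{i_r\le i<L}\omega_i(N_{r,t_i}-1),\qquad\tilde\Phi\ge\Psi-\sum_r\sum_{i<i_r}\omega_i(N_{r,t_i}-1).$$

In either case the double sum is nonnegative, and its weights $\omega_i$ total at most $\Psi$. By Theorem 10(3), its average over the list is at most $4\theta\Psi$. By Markov's inequality, it exceeds $8q\theta\Psi$ in at most a fraction $1/(2q)$ of the models. Since $8q\theta\le\eta/3$, some model has a feasible assignment that opens $X^*$ and gives $\tilde\Phi_i\le(1+\eta/3)b_i$ for all burdens and $\tilde\Phi_i\ge(1-\eta/3)b_i$ for all benefits.

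*Dynamic programming.* Each $\tilde\Phi_i$ is a sum of at most $N=F(\eta)n^{O(1)}$ nonnegative terms, each depending on one bag. Allocate each term, each constraint, and each summand of $\sum_sx_s$ to one bag. If $q=1$, optimize $\tilde\Phi_1$ exactly subject to $\sum_sx_s=k$. This is the standard dynamic program whose state consists of the values of the variables in a bag and the number of sites opened in its subtree. Take the best result over the list and apply (6).

If $q>1$, we use the rounding of Papadimitriou and Yannakakis (2000). Round every term of $\tilde\Phi_i$ down to a multiple of $\eta b_i/(3N)$, which changes the total by at most $\eta b_i/3$. Add the $q$ rounded partial sums to the state, each capped at the first multiple that is at least $2b_i$. This multiplies the number of states by $O(N/\eta)^q$.

Accept any feasible assignment that opens $k$ sites, has rounded burdens at most $(1+\eta/3)b_i$, and has rounded benefits at least $(1-2\eta/3)b_i$. We have shown that one exists in some model. By (6), any accepted assignment gives the required plan. ∎

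### Proof of Proposition 3

(1) Taking logarithms, $\mathcal K_\kappa(\mathbf z)\ge K-\eta/\kappa\ge(1-\eta)K$.

(2) The case $\kappa=0$ is immediate. Otherwise let $K':=\mathcal K_\kappa(\mathbf z)$, and assume $K'<K$. By (1) and the concavity of $u_\kappa$,
$$e^{-\kappa K}(K-K')\le u_\kappa(K)-u_\kappa(K')\le\eta\,u_\kappa(K).$$
Hence
$$K-K'\le\eta K\,\frac{e^{\kappa K}-1}{\kappa K}\le\eta K\,\frac{e^3-1}3<7\eta K.$$

(3) We have $\mathcal K_\kappa((1+\eta)\mathbf z)=(1+\eta)\mathcal K_{(1+\eta)\kappa}(\mathbf z)\le(1+\eta)\mathcal K_\kappa(\mathbf z)$. ∎

### Proof of Theorem 4

Apply Theorem 2 with $q=1$ to the benefit $\langle u_\kappa(\mathbf z)\rangle$, and separately to the burden $\langle e^{-\kappa\mathbf z}\rangle$. Return the plan with the larger EDE.

Let $K^*$ be the optimal EDE, which we may assume is positive. If $\kappa K^*\ge1$, apply parts (1) and (3) of Proposition 3 to the second plan. Otherwise apply parts (2) and (3) to the first. In either case the returned EDE is at least $(1-8\eta)K^*$. Rescaling $\eta$ completes the proof. ∎

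### Proof of Corollary 5

(1) This is Theorem 4 with $\kappa=0$.

(2) For $a<1$, use the benefit $\langle\mathbf z^{1-a}\rangle$. For $a>1$, first discard the sites that belong to $R$; if fewer than $k$ remain, the optimum is zero. Then use the burden with $\phi_r(z)=p_r\max\{z,d_{\min}\}^{1-a}$. The Atkinson EDE is homogeneous of degree one, so Theorem 2 gives a ratio of at least $(1-\eta)^{1/|1-a|}/(1+\eta)$. Rescale $\eta$.

(3) For subgroup $i$, average with respect to that subgroup's populations. If $\kappa K_i\ge1$, use the burden $\langle e^{-\kappa\mathbf z}\rangle$ with target $e^{-\kappa K_i}$. Otherwise use the benefit $\langle u_\kappa(\mathbf z)\rangle$ with target $u_\kappa(K_i)$. Apply Theorem 2 and Proposition 3, and rescale $\eta$.

(4) Apply Theorem 2 to the burden with $\phi_r(z)=p_r\mathbf 1[z\le t]$. ∎

### Proof of Proposition 7

The case $\mathbf z=\mathbf 0$ is trivial. Otherwise put $\kappa':=\epsilon\alpha(\mathbf z)$ and $K:=\mathcal K^\epsilon(\mathbf z)$. Since $\kappa'\langle\mathbf z^2\rangle=\epsilon\langle\mathbf z\rangle$, equations (1) and (2) give
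$$u_{\kappa'}(K)=\langle u_{\kappa'}(\mathbf z)\rangle=\langle g_{\kappa'}(\mathbf z)\rangle,$$
which is the equality case.

If $\kappa\ge\kappa'$, then $K\ge\mathcal K_\kappa(\mathbf z)$, so $u_\kappa(K)\ge\langle u_\kappa(\mathbf z)\rangle$. If $\kappa<\kappa'$, then
$$u_\kappa(K)\ge u_{\kappa'}(K)=\langle g_{\kappa'}(\mathbf z)\rangle\ge\langle g_\kappa(\mathbf z)\rangle,$$
because $u_\kappa$ is nonincreasing and $g_\kappa$ is nondecreasing in $\kappa$. ∎

### Proof of Theorem 8

Assume $\eta\le1/22$. Let $\mathbf z^*$ be an optimal distance vector, which we may assume is nonzero. Put $K^*:=\mathcal K^\epsilon(\mathbf z^*)$, $\kappa^*:=\epsilon\alpha(\mathbf z^*)$, and $U:=u_{\kappa^*}(K^*)$.

Since $1/\alpha(\mathbf z^*)$ is a weighted average of positive distances, $\epsilon/d_{\max}\le\kappa^*\le\epsilon/d_{\min}$. By (1), $e^{-2}d_{\min}/T\le U\le d_{\max}$. We may therefore try $O((n/\eta)^2)$ pairs $(\kappa,b)$ of powers of $1+\eta$, one of which satisfies
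$$\kappa^*\le\kappa\le(1+\eta)\kappa^*,\qquad\frac U{(1+\eta)^2}\le b\le\frac U{1+\eta}.$$
For each pair, run the algorithm of Theorem 2 on the benefits $\langle u_\kappa(\mathbf z)\rangle$ and $\langle g_\kappa(\mathbf z)\rangle$, both with target $b$. Return the best plan found.

Consider the pair above. Both $\kappa u_\kappa$ and $g_\kappa$ are nondecreasing in $\kappa$. The equality case of Proposition 7 therefore gives $\langle u_\kappa(\mathbf z^*)\rangle\ge U/(1+\eta)$ and $\langle g_\kappa(\mathbf z^*)\rangle\ge U$, so the targets are attainable. By Proposition 7, the resulting vector $\mathbf z'=(1+\eta)\mathbf z(X)$ satisfies
$$u_\kappa(\mathcal K^\epsilon(\mathbf z'))\ge(1-\eta)b\ge(1-3\eta)U\ge(1-3\eta)u_\kappa(K^*).$$

By the Cauchy-Schwarz inequality, $\kappa^*K^*\le\epsilon\langle\mathbf z^*\rangle^2/\langle(\mathbf z^*)^2\rangle\le2$, and so $\kappa K^*\le3$. Proposition 3(2), applied to the constant vector with entries $\mathcal K^\epsilon(\mathbf z')$, yields $\mathcal K^\epsilon(\mathbf z')\ge(1-21\eta)K^*$. Finally, $\mathcal K^\epsilon$ is homogeneous of degree one, so $\mathcal K^\epsilon(\mathbf z(X))\ge(1-22\eta)K^*$. Rescale $\eta$. ∎

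### Proof of Theorem 10

We verify the construction of Section 5.3. There are $O(n)$ levels, so it is efficient. Every query with $t>0$ has at least one test of type (A). Whenever $(r,t)$ is tested at a cluster of level $j+1$, by either rule,
$$\delta_j<\theta t\le DB\delta_j,\qquad\text{and so}\qquad2t\le J\delta_j. \tag{7}$$

*Width.* If $Q$ is a child of $P$, call the labels $f_P(\hat v)$ with $\hat v$ selected by $a(Q)$ the *interface* of $Q$. It has at most $c(\rho_2)$ variables. At the top and bottom levels we take it to be empty.

For each cluster $P$, arrange its labels in the tree decomposition of Proposition 13, or take one empty bag if it has no labels. Add $x_P$ and the interface of $P$ to every bag, and call the result $\mathcal D_P$. For each child $Q$, choose a bag of $\mathcal D_P$ containing the interface of $Q$. Attach to it a duplicate bag with $x_Q$ added, and join the duplicate to $\mathcal D_Q$. Join the trees of the top-level clusters arbitrarily.

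The bags containing any one variable are connected, and bag sizes are bounded in terms of $h$ and $\theta$. The constraint $x_Q\le x_P$ lies in the duplicate bag made for $Q$, and (4) lies in the duplicate bag made for $C$. Each alarm lies in a bag by Proposition 13(2).

*Property (1).* This is clear for $t=0$. Let $t$ have level $\ell$, and let $s$ be an open site with $d(r,s)\le t$. The variable of every cluster containing $s$ equals 1. We first prove a claim.

> **Claim.** If $D\delta_j\le\theta t$ and $(r,t)$ is tested at the cluster $P$ of level $j+1$ containing $s$, then an alarm of that test is on.

Let $Q$ and $C$ be the clusters of levels $j$ and $j-1$ containing $s$. By (3) and (7), $d(r,a(Q))\le t+D\delta_j\le J\delta_j$. Take the path from $[r]_j$ to $a(Q)$ given by Proposition 11(2), and let $v$ be its least cell. The path has at most $\beta J\le\rho_2$ edges, so $v\in W_{\rho_2}([r]_j)\cap W_{\rho_2}(a(Q))$. For the copy $\hat v$ selected by $a(Q)$, (4) and (3) give
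$$d(r,v)+f_P(\hat v)\le d(r,v)+d(v,a(Q))+D\delta_j\le t+(2D+2)\delta_j\le(1+4\theta)t .$$
Thus (5) holds, which proves the claim.

If $t$ is not transitional, the claim with $j=\ell$ applies to a test of type (A), and we are done.

Suppose $t$ is transitional, and let $P,Q,C$ be the clusters of levels $\ell+1,\ell,\ell-1$ containing $s$. Then $d(r,y_C)\le t+\delta_\ell\le2D\delta_\ell/\theta$. In $H_\ell$, take the path from $[r]_\ell$ to $[y_C]_\ell$ given by Proposition 11(2), and let $v$ be its least cell. Extend it by a walk of at most $\rho_0$ edges from $[y_C]_\ell$ to $a(Q)$ on which $a(Q)$ is least. The combined walk has at most $\rho_1\le\rho_2$ edges, and its least cell is $v$ or $a(Q)$.

- If it is $v$, then $v\in W_{\rho_2}([r]_\ell)\cap W_{\rho_2}(a(Q))$. By (4), the copy $\hat v$ selected by $a(Q)$ satisfies
$$d(r,v)+f_P(\hat v)\le d(r,v)+d(v,y_C)\le t+3\delta_\ell\le(1+4\theta)t.$$
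So an alarm of the type (A) test at $P$ is on.
- If it is $a(Q)$, then $a(Q)\in W_{\rho_1}([r]_\ell)$, so there is a type (B) test at $Q$. Since $D\delta_{\ell-1}\le\delta_\ell<\theta t$, the claim applies to it with $j=\ell-1$.

*Property (2).* Set $x_Q=1$ exactly when $Q$ meets $X$. For $P$ of level $j+1$, give $f_P(\hat v)$ the largest permitted value that is at most $d(v,y_C)$ for every grandchild $C$ of $P$ meeting $X$. This assignment is feasible.

Such a grandchild has diameter at most $\delta_j$. Hence either $f_P(\hat v)=J\delta_j$ or $f_P(\hat v)\ge d(v,X)-2\delta_j$. If (5) holds, then (7) and $4\theta<1$ exclude the first alternative, so
$$d(r,X)\le d(r,v)+d(v,X)\le(1+4\theta)t+2\delta_j\le(1+6\theta)t.$$
The alarm of a query $(r,0)$ is on only when $d(r,X)=0$.

*Property (3).* Regard the shift and the two seeds as independent and uniform. Fix a query with $t>0$, and first condition on the shift. This determines the cell graphs and the level $\ell$ of $t$.

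A cluster tested under (A) has a child $Q$ with $d(r,y_Q)\le t+\delta_{\ell+1}\le2\delta_{\ell+1}/\theta$. By Proposition 11(2), $[y_Q]_{\ell+1}$ is within $\sigma$ edges of $[r]_{\ell+1}$. Distinct clusters of a level have distinct anchors, so Proposition 12 bounds the expected number of type (A) tests by $1+\theta$. There are at most $c(\rho_1)$ tests of type (B), and none unless $t$ is transitional.

A test at level $j+1$ has one alarm, plus one for each cell of $W_{\rho_2}([r]_j)$ with two copies. This number is independent of the anchors, and by Proposition 13 its expectation is at most $1+\theta$.

Finally, $t$ is transitional only if some $\delta_\ell$ lies in $[\theta t/D,\theta t)$. This interval contains at most one integer power of $2D$, so the event occurs for at most one of the $m$ shifts. Therefore
$$\mathbb E[N_{r,t}]\le\Big(1+\theta+\frac{c(\rho_1)}m\Big)(1+\theta)=(1+2\theta)(1+\theta)\le1+4\theta .\qquad∎$$

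### Proof of Proposition 11

Subdivision, deletion, and contraction preserve the absence of a $K_h$ minor. Part (1) holds because cells have diameter at most $\delta$ and all remaining edges have length at most $\delta$.

For part (2), a path of length at most $J\delta$ uses no deleted edge, so (T1) applies within one component with the same distance $d(y,y')$. Each cell on the resulting path contains a vertex of a shortest $y$–$y'$ path, and its center is within $\delta$ of that vertex. ∎

### Proof of Proposition 12

Let $\mathcal B_j(x)$ denote the set of cells within $j$ edges of $x$. Put $\tau:=\lceil6h\sigma\,c(2\sigma)/\theta\rceil$ and $\rho_0:=\max\{2\gamma\tau,\sigma\}$. The seed consists of $h$ independent uniform offsets modulo $\tau$. Perform the corresponding chops from (T3), and call the resulting components *parts*.

As long as no edge inside $\mathcal B_j(x)$ has been deleted, this set spans at most $2j+1$ consecutive layers in the next chop. So it fails to lie in a single part with probability at most $2hj/\tau$.

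Call a cell $v$ *interior* if $\mathcal B_{2\sigma}(v)$ lies in one part.

- If $v$ is interior, let $a(v)$ be the least cell within $\gamma\tau$ edges of its part. Choose $v'$ in the part within $\gamma\tau$ edges of $a(v)$. Shortest paths from $v$ to $v'$ and from $v'$ to $a(v)$ have at most $\gamma\tau$ edges each, so they stay within $\gamma\tau$ edges of the part. Hence $a(v)\in W_{2\gamma\tau}(v)$.
- Otherwise, let $a(v)$ be the least cell of $\mathcal B_\sigma(v)$. Then $a(v)\in W_\sigma(v)$.

Now fix $x$. The interior cells of $\mathcal B_\sigma(x)$ are within $2\sigma$ edges of each other, so they share a part and an anchor. For a non-interior $v\in\mathcal B_\sigma(x)$, shortest paths from $x$ to $v$ and from $v$ to $a(v)$ stay inside $\mathcal B_\sigma(v)$, so $a(v)\in W_{2\sigma}(x)$. Such a $v$ exists only if $\mathcal B_{3\sigma}(x)$ does not lie in one part. The expected number of anchors is thus at most $1+c(2\sigma)\cdot6h\sigma/\tau\le1+\theta$. ∎

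### Proof of Proposition 13

For a cell $v$, let $\Gamma_v:=\{x:v\in W_\rho(x)\}$. A walk witnessing $v\in W_\rho(x)$ lies in $\Gamma_v$. Hence any two cells of $\Gamma_v$ are joined inside $\Gamma_v$ by a walk of at most $2\rho$ edges. Each cell belongs to at most $c(\rho)$ of these sets.

Apply (T4) to $H$. For a node $\nu$ of the decomposition, let $Y_\nu$ be its bag, and let $Z_\nu$ be the intersection with its parent's bag (empty at the root). Let $A_\nu$ consist of $Z_\nu$ and the apex vertices, so $|A_\nu|\le2\mu$. Let $G_\nu$ be the torso with $A_\nu$ deleted, keeping its layers.

Say that $v$ is *present* at $\nu$ if $\Gamma_v$ meets $Y_\nu$, and *local* to $\nu$ if in addition $\Gamma_v$ avoids $A_\nu$. Since $\Gamma_v$ is connected, the nodes at which $v$ is present form a subtree. Moreover, if $v$ is present at both $\nu$ and its parent, then $\Gamma_v$ meets $Z_\nu$. So $v$ can be local only to the top node of its subtree. At any node, at most $2\mu c(\rho)$ cells are present but not local.

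*Copies.* Suppose $v$ is local to $\nu$. In a walk inside $\Gamma_v$, each excursion from $Y_\nu$ can be replaced by a torso edge or omitted. Therefore $\Gamma_v\cap Y_\nu$ is connected in $G_\nu$ and occupies at most $2\rho+1$ consecutive layers. Let $I_v$ be this interval of layer numbers, extended downward by one.

Put $M:=\lceil(2\rho+1)/\xi\rceil$. Partition the integers into *slabs* of $M$ consecutive numbers, using the seed as a uniform offset. Give $v$ one copy for each slab that meets $I_v$. There are at most two such slabs, and there are two with probability at most $(2\rho+1)/M\le\xi$. A cell that is local to no node gets one copy. This proves (1).

*Selection.* For a child $\nu'$ of $\nu$, the set $Z_{\nu'}\setminus A_\nu$ is a clique of $G_\nu$. If it is nonempty, call its lowest layer number the *position* of $\nu'$.

If $v$ is local to $\nu$ and present at $\nu'$, then $\Gamma_v$ meets this clique, so the position of $\nu'$ lies in $I_v$. Declare the copy of $v$ for the slab containing that position to be *designated* at $\nu'$, and at all descendants of $\nu'$ where $v$ is present. For a cell that is local nowhere, its only copy is designated wherever it is present. Each cell that is present but not local at a node now has exactly one designated copy there.

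For a cell $x$, let $\nu$ be the top node whose bag contains $x$. Every $v\in W_\rho(x)$ is present at $\nu$. If $v$ is local to $\nu$, then $x$ lies in $G_\nu$, and it selects the copy of $v$ for the slab containing its own layer. Otherwise $x$ selects the designated copy.

*Decomposition.* Fix $\nu$. For each slab, the layers numbered within $2\rho+1$ of it induce a subgraph of $G_\nu$ of treewidth at most $\mu(M+4\rho+2)$. This subgraph contains $\Gamma_v\cap Y_\nu$ for every local $v$ that has a copy for the slab. If the subgraph is nonempty, take a tree decomposition of it. In each bag, replace every cell $x$ by this slab's copies of the local cells $v$ with $x\in\Gamma_v$. Each copy then occupies a subtree, because $\Gamma_v\cap Y_\nu$ is connected.

Join the trees of the slabs arbitrarily, using one empty bag if there are none. Add all copies designated at $\nu$ to every bag, and call the result $\mathcal E_\nu$. Its bags have size at most
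$$c(\rho)\big(\mu(M+4\rho+2)+1+2\mu\big).$$
For each cell $x$ with top node $\nu$, the copies selected by $x$ share a bag of $\mathcal E_\nu$.

It remains to join these trees. For a child $\nu'$ of $\nu$, consider the slab containing its position. The clique $Z_{\nu'}\setminus A_\nu$ lies in a bag of that slab's original decomposition. Attach $\mathcal E_{\nu'}$ to the corresponding bag of $\mathcal E_\nu$, or to any bag if the clique is empty.

If $v$ is present at both nodes, its only copy in $\mathcal E_{\nu'}$ is the designated one. That copy lies in every bag of $\mathcal E_{\nu'}$ and in the attachment bag. Hence the bags containing any one copy are connected through the tree at the top node of its cell. This proves (2). ∎
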